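# ON THE TIME NEEDED TO BUILD A RANDOM VARIABLE BY COMPARISONS

Claude

*Autonomous unpublished manuscript*

Let $X_1,X_2,\dots$ be independent with the same unknown continuous distribution function $F$, and let $f$ be a probability density on $[0,1]$, bounded away from $0$. Using only comparisons among the first $T$ observations, one must select one of them, $X$, so that $F(X)$ has exactly the density $f$. Let $e_n(f)$ be the $L^1$ distance from $f$ to the polynomials of degree at most $n$. For $\gamma>1$, we prove that $E(T^\gamma)<\infty$ is possible if and only if $\sum n^{2\gamma-1}e_n(f)<\infty$. The criterion remains true for $\gamma=1$ when $f$ is Hölder continuous, but not for every continuous $f$. In these cases a fixed table of relative ranks, which accepts or rejects each observation on arrival, has a finite moment whenever any rule does.

**1. Introduction.** Two devices of Von Neumann's 1951 lecture [14] are at the origin of this paper. One is the rejection method, which Letac [9] turned into a problem on stopping times: given independent rv with distribution $m$, stop so that $X_T$ has density $f$ with respect to $m$. He showed that, if $m$ has no atoms, the least $E(T)$ is $\|f\|_\infty$, however irregular $f$ may be. He also studied the class $S_1(f)$ of rules $T=\inf\{t;\,X_t\in A_t\}$.

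The other device, which Letac recalls and then leaves aside, produces the density $e^{-x}/(1-e^{-1})$ on $[0,1]$ from the lengths of descending runs. It compares observations without reading their values. We ask what becomes of Letac's problem under this restriction. For which $f$ can comparisons do the work in finite mean time?

Let $m$ be a distribution on the line with continuous distribution function $F$. Denote by $R_t$ the number of $s<t$ such that $X_s<X_t$. Let $\mathscr G_t$ be generated by $R_1,\dots,R_t$ and by an auxiliary rv independent of the observations. A *comparison rule* consists of:

(a) an almost surely finite stopping time $T$ of $(\mathscr G_t)$;

(b) a $\mathscr G_T$ measurable index $\nu$ in $\{1,\dots,T\}$.

For a probability density $f$ on $[0,1]$, $\mathscr C(f)$ is the set of rules such that $F(X_\nu)$ has density $f$. Such a rule produces the distribution $f(F)\,dm$ without knowledge of $m$. The counterpart of $S_1(f)$ is the subset $\mathscr C_1(f)$ of *tables*:
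$$\nu=T=\inf\{t;\,R_t\in A_t\},$$
where the sets $A_t\subset\{0,\dots,t-1\}$ are fixed in advance. A table uses no auxiliary randomness, ignores the earlier relative ranks, and never returns to a rejected observation.

For example, stop at the first observation which is the largest or second largest so far, without being the smallest. This table is in $\mathscr C_1(f)$ for $f(x)=2x$, and $E(T)=3$ (Remark 2.1).

Write $e_n(f)=\inf\{\|f-P\|_1;\ \deg P\le n\}$. Our main result, Theorem 4, concerns $f$ bounded away from $0$. If $\gamma>1$, or if $\frac12<\gamma\le1$ and $f$ is Hölder of order greater than $2-2\gamma$, then
$$E(T^\gamma)<\infty\ \text{ for some rule}\iff E(T^\gamma)<\infty\ \text{ for some table}\iff\sum_n n^{2\gamma-1}e_n(f)<\infty .$$
There is a parallel statement for tails. Thus the cost is governed by the smoothness of $f$, and a finite mean requires about two derivatives in $L^1$. A single corner can make $E(T)$ infinite for every rule (Remark 5.1). Theorem 1 gives the lower bounds. Theorem 2 expands $f$ in polynomials with nonnegative Bernstein coefficients, and Theorem 3 converts this expansion into a table.

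Von Neumann's comparisons are analysed and extended in [8] and [3]. The closest results known to us concern the Bernoulli factory [7], where a coin of bias $g(p)$ is made from coins of unknown bias $p$. Its running time is related to analyticity in [11], to Hölder classes of noninteger order in [6], and to uniform polynomial approximation in [13]. Comparing $X_1$ with later observations gives coins of bias $F(X_1)$, so a factory yields an element of $\mathscr C(f)$ by rejection. This route needs randomization and recall, and provides only sufficient conditions. For $f$ proportional to $1+|x-\frac12|^{3/2}$, the uniform estimate of [6] gives the tail $t^{-3/4}$, whereas the best exponent is $5/4$.

We borrow from [11] and [6] the use of series with nonnegative Bernstein coefficients, and from [10] the iterated operators of Lemma 2. Section 4 combines the greedy subtraction of [9, Section 5] with the rounding studied by Güntürk and Li [4].

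Integrals are over $[0,1]$. The letter $C$ denotes constants, which may depend on the fixed data but not on the running indices.

**2. Lower bounds.** Put $b_{n,k}(x)=\binom nk x^k(1-x)^{n-k}$, so that $\int b_{n,k}=1/(n+1)$. The $R_t$ are independent, and $R_t$ is uniform on $\{0,\dots,t-1\}$. Moreover $\mathscr G_{n+1}$ is independent of the order statistics of $F(X_1),\dots,F(X_{n+1})$, whose densities are $\beta_{n,k}=(n+1)b_{n,k}$, $0\le k\le n$. Hence every rule in $\mathscr C(f)$ satisfies
$$f=\sum_{n,k}p_{n,k}\,\beta_{n,k}\quad\text{a.e.},\tag{2.1}$$
where $p_{n,k}$ is the probability that $T=n+1$ and exactly $k$ of $X_1,\dots,X_T$ are below $X_\nu$.

For a table, write $\alpha_t=P[T\ge t]$. The contribution of $\{T=t\}$ to (2.1) is
$$f_t=\alpha_t\sum_{k\in A_t}b_{t-1,k},\qquad\text{and}\qquad \alpha_{t+1}=\alpha_t-\int f_t .\tag{2.2}$$
The table is in $\mathscr C_1(f)$ exactly when $\sum f_t=f$ a.e.

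We shall use three known inequalities. Here $\varphi(x)=\sqrt{x(1-x)}$, $r$ is a positive integer, and $P$ is any polynomial of degree at most $d$:
$$e_n(P)\le C_r\,n^{-2r}\|\varphi^{2r}P^{(2r)}\|_1\qquad(n\ge n_0(r)),\tag{2.3}$$
$$\|\varphi^{2r}\beta_{d,k}^{(2r)}\|_1\le C_r\,d^{\,r},\tag{2.4}$$
$$\|(\varphi^2P')'\|_1\le C\,d^2\|P\|_1 .\tag{2.5}$$
The first is Jackson's inequality [2, Theorems 2.1.1 and 7.2.1]. The second is the Bernstein-type inequality for Kantorovich operators [2, Section 9.4], applied to the indicator of $[k/(d+1),(k+1)/(d+1)]$. The third combines [2, Theorem 8.4.7] with Markov's inequality in $L^1$ [5].

THEOREM 1. *Let $f$ be any probability density on $[0,1]$, and consider a rule in $\mathscr C(f)$.*

(i) *For all positive integers $r$ and $n$, $\;e_n(f)\le C_r\,E[\min(1,T/n^2)^r]$.*

(ii) *If $E(T)<\infty$, then $f$ has an absolutely continuous version, and*
$$\int\varphi^2\frac{f'^2}{f}\le E(T)-1,\qquad \int\frac{(f(x)-f(0))^+}{x}\,dx\le E(T).$$

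PROOF. We have $e_n(\beta_{d,k})\le1$. By (2.3) and (2.4), we also have $e_n(\beta_{d,k})\le C_r(d/n^2)^r$ for $n\ge n_0(r)$. Since $e_n$ is a seminorm dominated by $\|\cdot\|_1$, (2.1) gives (i) for these $n$. For the others, enlarge $C_r$.

If $E(T)=\sum(n+1)p_{n,k}$ is finite, the series (2.1) converges uniformly. The series of derivatives converges in $L^1$, because $\|b_{n,k}'\|_1\le2$. Now
$$\varphi^2\Big(\frac{\beta_{n,k}'}{\beta_{n,k}}\Big)^2=\frac{k^2}{x}+\frac{(n-k)^2}{1-x}-n^2,\qquad \int\frac{b_{n,k}(x)}{x}\,dx=\frac1k\quad(k\ge1).$$
Therefore $\int\varphi^2\beta_{n,k}'^2/\beta_{n,k}=n$, and the Cauchy–Schwarz inequality gives the first bound. For the second, the terms of (2.1) with $k=0$ are nonincreasing and the others vanish at $0$. So $(f(x)-f(0))^+\le\sum_{k\ge1}p_{n,k}\beta_{n,k}(x)$, and it remains to divide by $x$ and integrate. ∎

REMARK 2.1. For the table of the introduction, $f_1=0$ and $f_2=x$. For $t\ge3$,
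$$\alpha_t=\frac1{(t-1)(t-2)},\qquad f_t=\frac{x^{t-2}}{t-2}-\frac{x^{t-1}}{t-1}.$$
Thus $\sum f_t=2x$ and $\sum\alpha_t=3$.

**3. A series with nonnegative coefficients.** If $P=\sum_k a_kb_{n,k}$, we call the $a_k$ the *coefficients of $P$ in degree $n$*. We write $P\succeq_n0$ when they are nonnegative; they are then at most $(n+1)\int P$. For $N\ge n$,
$$b_{n,k}\,b_{N-n,\,l-k}=h(k)\,b_{N,l},\qquad h(k)=\binom nk\binom{N-n}{l-k}\Big/\binom Nl .\tag{3.1}$$
Summation over $l$ shows that $h(k)$ is the $l$th coefficient of $b_{n,k}$ in degree $N$. As a function of $k$, it is a hypergeometric distribution, and in particular unimodal.

Consequently, raising the degree preserves upper and lower bounds on the coefficients, and does not increase the mean of their absolute values. Also, $P\succeq_n0$ and $Q\succeq_{n'}0$ imply $PQ\succeq_{n+n'}0$. Finally, a polynomial which is strictly positive on $[0,1]$ is $\succeq_n0$ for large $n$, by a classical theorem of Bernstein.

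From now on $q$ is $1$ or $\infty$, and we consider the condition
$$\big(4^{j\gamma}e_{2^j}(f)\big)_{j\ge0}\in\ell^q .\tag{3.2}$$
It means $\sum n^{2\gamma-1}e_n(f)<\infty$ if $q=1$, and $e_n(f)=O(n^{-2\gamma})$ if $q=\infty$.

DEFINITION. A probability density $f$ is *$\gamma$-regular* if $\operatorname{ess\,inf}f>0$ and one of the following holds:

- $\gamma>1$;
- $\frac12<\gamma\le1$, and $f$ is Hölder on $[0,1]$ of some order $\theta\in(2-2\gamma,1]$.

Two lemmas are needed; their proofs close the section. Put $v(n,k)=1+\min(k,n-k)$ and $\psi_{n,k}=v(n,k)^{1/2}\,b_{n,k}$.

LEMMA 1. *There is an absolute constant $C_0>1$ such that, whenever $N\ge2n\ge2$:*

(i) *the coefficients of $b_{n,k}$ in degree $N$ are at most $C_0\,v(n,k)^{-1/2}$;*

(ii) *for each $l\le N$ there is $k$ with $|k-nl/N|\le1$ and $C_0\psi_{n,k}-\psi_{N,l}\succeq_{2N}0$.*

LEMMA 2. *Let $\Lambda\ge4$ be a power of $4$, and $N_j=\Lambda^j$. If a density $f$ satisfies (3.2) with $\gamma>0$, then*
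$$f=\sum_{j\ge0}\sum_l a_{j,l}\,b_{N_j,l}\quad\text{in }L^1,$$
*where $\sigma_j=\sum_l|a_{j,l}|$ satisfies $(N_j^{\gamma-1}\sigma_j)\in\ell^q$. If $f$ is also Hölder of order $\theta\le1$, the same expansion satisfies $\max_l|a_{j,l}|\le CN_j^{-\theta/2}$.*

THEOREM 2. *Let $f$ be $\gamma$-regular and satisfy (3.2). Then there are $c>0$, integers $K\ge1$ and $\Lambda\ge8$, and polynomials $W_j$ such that*
$$f=c+\sum_{j\ge0}W_j\ \text{ a.e.},\qquad W_j\succeq_{K\Lambda^j}0,\qquad\Big(\Lambda^{j\gamma}\!\int W_j\Big)_{j\ge0}\in\ell^q .\tag{3.3}$$

PROOF. We remove the negative terms of Lemma 2 by dominating each of them with a chain of wider and wider bumps, which ends with a constant.

Put $\delta=\gamma-1$ if $\gamma>1$, and $\delta=\theta/4-(1-\gamma)/2$ otherwise; in both cases $\delta>0$. Choose a power of $4$, $\Lambda\ge16$, so large that
$$\varepsilon=\frac{\log C_0}{\log\Lambda}<\min\Big(\delta,\ \gamma-\frac12\Big).$$

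Fix $J$ and $l\le N_J$, and write $v=v(N_J,l)$. Starting from $k_J=l$, Lemma 1(ii) gives $k_{J-1},\dots,k_0$ such that the polynomials $\psi_i=\psi_{N_i,k_i}$ satisfy $C_0\psi_{i-1}-\psi_i\succeq_{2N_i}0$. Also $1-\psi_0\succeq_10$, since $\psi_0$ is $x$ or $1-x$. Define
$$G_0^{J,l}=v^{-1/2}C_0^J(1-\psi_0),\qquad G_i^{J,l}=v^{-1/2}C_0^{J-i}(C_0\psi_{i-1}-\psi_i)\quad(1\le i\le J).$$
Then $G_i^{J,l}\succeq_{2N_i}0$, and the sum telescopes:
$$-b_{N_J,l}=-N_J^\varepsilon v^{-1/2}+\sum_{i=0}^JG_i^{J,l}.\tag{3.4}$$
The numbers $u_i=\min(k_i,N_i-k_i)$ satisfy $u_{i-1}\le1+u_i/\Lambda$, so that $v(N_i,k_i)\le3+vN_i/N_J$. Keeping only the positive term of $G_i^{J,l}$, we obtain
$$\int G_i^{J,l}\le \frac{C}{N_i}\Big(\frac{N_J}{N_i}\Big)^{\varepsilon}\Big[v^{-1/2}+\Big(\frac{N_i}{N_J}\Big)^{1/2}\Big].\tag{3.5}$$

Take now the expansion of Lemma 2, and put $\tau_J=\sum_l|a_{J,l}|\,v(N_J,l)^{-1/2}$. We claim that
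$$\tau_J\le CN_J^{-\delta}.\tag{3.6}$$
If $\gamma>1$, this follows from $\tau_J\le\sigma_J$. If $\gamma\le1$, let $a=\max_l|a_{J,l}|$. The function $v(N_J,\cdot)$ takes each value at most twice. Splitting the sum according as $v\le V$ or $v>V$ therefore gives $\tau_J\le4aV^{1/2}+\sigma_JV^{-1/2}$. With $V=\sigma_J/a$ we get $\tau_J\le5(a\sigma_J)^{1/2}$, and Lemma 2 yields (3.6).

In both cases $\max_l|a_{J,l}|$ decreases at least geometrically, so the expansion converges uniformly. Let $4c=\operatorname{ess\,inf}f$. Since $\varepsilon<\delta$, we can choose $J_0$ such that
$$P=\sum_{J\le J_0}\sum_la_{J,l}b_{N_J,l}\ge3c,\qquad \kappa=\sum_{J>J_0}\sum_la_{J,l}^-\,N_J^\varepsilon\,v(N_J,l)^{-1/2}\le c,$$
where $a^\pm$ denote positive and negative parts. Choose $K\ge2$ with $P-\kappa-c\succeq_K0$, and set
$$W_i=\mathbf 1_{\{i=0\}}(P-\kappa-c)+\mathbf 1_{\{i>J_0\}}\sum_la^+_{i,l}\,b_{N_i,l}+\sum_{J\ge i,\;J>J_0}\ \sum_la^-_{J,l}\,G_i^{J,l}.$$
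All these series converge absolutely in $L^1$, since the $G$ terms have total integral at most $\kappa$. Thus $W_i\succeq_{KN_i}0$, and $f=c+\sum W_i$ by (3.4).

Write $y_J=N_J^{\gamma-1}\sigma_J$, so that $(y_J)\in\ell^q$. For $i\ge1$, (3.5) gives
$$N_i^\gamma\int W_i\le y_i+C\sum_{J\ge i}\Lambda^{-(J-i)(\gamma-1/2-\varepsilon)}y_J+CN_i^{\gamma-1}\sum_{J\ge i}\Lambda^{(J-i)\varepsilon}\tau_J .$$
The second term is a convolution of $(y_J)$ with a summable sequence, hence is in $\ell^q$. If $\gamma>1$, the third term is at most $C\sum_{J\ge i}\Lambda^{-(J-i)(\gamma-1-\varepsilon)}y_J$, and the same argument applies. If $\gamma\le1$, it is at most $CN_i^{-\delta}$ by (3.6). This proves (3.3). ∎

PROOF OF LEMMA 1. By Stirling's formula, $\max_xb_{n,k}(x)=b_{n,k}(k/n)$ lies between two absolute multiples of $v(n,k)^{-1/2}$. A binomial mode is within $1$ of the mean, so we also have $\max_kb_{n,k}(x)\le C(1+nx(1-x))^{-1/2}$.

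Evaluate (3.1) at $x=l/N$. Since $N-n\ge N/2$,
$$b_{N-n,\,l-k}(x)\le C\,v(N,l)^{-1/2}\le C\,b_{N,l}(x).$$
Hence $h(k)\le C\,b_{n,k}(x)\le C\,v(n,k)^{-1/2}$, which is (i).

For (ii), take $k=\lfloor(n+1)(l+1)/(N+2)\rfloor$. This is a mode of $h$, and it is within $1$ of the mean $nl/N$. The variance of $h$ is at most $n\min(l,N-l)/N\le v(n,k)$. By Chebyshev's inequality, at most $5v(n,k)^{1/2}$ integers carry mass at least $\frac34$, so
$$h(k)\ge\tfrac3{20}\,v(n,k)^{-1/2}.$$
Moreover $1+l-k\ge\max(1,l/2)\ge(1+l)/3$. The same holds with $N-l$ and $n-k$ in place of $l$ and $k$, so $v(N-n,l-k)\ge v(N,l)/3$. By (i),
$$C\,v(N,l)^{-1/2}-b_{N-n,\,l-k}\succeq_{2(N-n)}0 .$$
Multiply by $v(N,l)^{1/2}b_{n,k}/h(k)$, and use (3.1) and the lower bound on $h(k)$. This gives (ii), after enlarging $C_0$. ∎

PROOF OF LEMMA 2. We use the Durrmeyer operators $M_ng=\sum_kb_{n,k}\int\beta_{n,k}\,g$, which have the following properties [1]:

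- They are contractions of $L^1$ and of $L^\infty$, and $M_ng\to g$ in $L^1$.
- They are positive, fix the constants, and satisfy $M_n[(\cdot-x)^2](x)\le C/n$. Hence $\|M_nf-f\|_\infty\le Cn^{-\theta/2}$ if $f$ is Hölder of order $\theta$.
- The Legendre polynomial of degree $i$ on $[0,1]$ is an eigenvector of $M_n$, with eigenvalue $\prod_{u=1}^i\frac{n+1-u}{n+1+u}$. In particular the $M_n$ commute and do not raise degrees.

The same Legendre polynomial is an eigenvector of $Dg=(\varphi^2g')'$, with eigenvalue $-i(i+1)$. Comparing eigenvalues, we get $M_n-M_{n-1}=-M_nD/(n(n+1))$ on polynomials. Summing this identity and using (2.5), we find
$$\|P-M_nP\|_1\le\frac{\|DP\|_1}{n+1}\le C\,\frac{d^2}{n}\,\|P\|_1\qquad(\deg P\le d).\tag{3.7}$$

Fix an integer $r>\gamma$, and put $L_j=\mathrm{Id}-M_{N_j}$. Define $\Delta_0=f-L_0^{r+1}f$ and
$$\Delta_{j+1}=(L_j^{r+1}-L_{j+1}^{r+1})f=(M_{N_{j+1}}-M_{N_j})g_j,\qquad g_j=\sum_{i=0}^rL_j^iL_{j+1}^{r-i}f .$$
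Then $f=\sum\Delta_j$ in $L^1$, and $\deg\Delta_j\le N_j$. Let $a_{j,l}$ be the coefficients of $\Delta_j$ in degree $N_j$. From the definition of $M_n$ and the remarks after (3.1),
$$\sigma_{j+1}\le2(N_{j+1}+1)\|g_j\|_1,\qquad\max_l|a_{j+1,l}|\le2\|g_j\|_\infty .$$
In the Hölder case $\|g_j\|_\infty\le CN_j^{-\theta/2}$, which gives the last assertion.

Let $P_i$ be a best $L^1$ approximation to $f$ of degree at most $d_i=N_i^{1/2}$, and write
$$f=(f-P_j)+\sum_{i=1}^j(P_i-P_{i-1})+P_0 .$$
Each term of $g_j$ contains $r$ operators $L$. To $f-P_j$ we apply the bound $\|L\|\le2$, and to the polynomials we apply (3.7) $r$ times. We obtain
$$\|g_j\|_1\le C\Lambda^{-rj}+C\sum_{i=0}^j\Lambda^{-r(j-i)}e_{d_i}(f).$$
By (3.2), $(N_i^\gamma e_{d_i}(f))\in\ell^q$. Since $r>\gamma$, it follows that $(N_j^\gamma\|g_j\|_1)\in\ell^q$. ∎

**4. An element of $\mathscr C_1(f)$.** By (2.2), the only coefficients available to a table at time $t$ are $0$ and $\alpha_t$. We shall round the $W_j$ to these values, and keep the constant $c$ of (3.3) in reserve to absorb the errors. One stage of the construction is described by the next lemma, which is proved after the theorem.

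LEMMA 3. *For each positive integer $B$ there is $s_0(B)$ with the following property. Let $s\ge s_0(B)$ and $\rho>0$, and suppose that $A_1,\dots,A_s$ have been chosen. Let $Q$ be a polynomial whose coefficients in degree $s$ lie in $[0,2s\rho]$, and assume that*
$$\int Q+\rho\le\alpha_{s+1}\le B\rho .$$
*Then $A_{s+1},\dots,A_{4s}$ can be chosen so that $Z=Q-\sum_{t=s+1}^{4s}f_t$ satisfies $\int Z\le\rho$ and has its coefficients in degree $8s$ in $[-\rho/2,(B+1)\rho]$.*

THEOREM 3. *Let $\gamma>\frac12$, and let the probability density $f$ have a representation (3.3) with $c>0$ and $\Lambda\ge8$. Then some table in $\mathscr C_1(f)$ satisfies*
$$\big(\Lambda^{j\gamma}P[T>\Lambda^j]\big)_{j\ge0}\in\ell^q .$$

PROOF. Put $w_j=\int W_j$. By moving $c/2$ into $W_0$, we may suppose $w_0>0$. Choose $0<\eta<\Lambda^{-\gamma}$, and define
$$\rho_j=\sum_{i\ge j}2^{i-j}w_i+\sum_{i<j}\eta^{j-i}w_i .$$
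Since $\Lambda^\gamma>2$, we have
$$(\Lambda^{j\gamma}\rho_j)\in\ell^q,\qquad \eta\rho_j\le\rho_{j+1}\le\rho_j/2,\qquad\sum_{i\ge j}w_i\le\rho_j .$$

Fix $j_0$ with $\rho_{j_0}\le c$, and an integer $B\ge\max(1/\rho_{j_0},\,3/\eta)$. Put $Q_{j_0}=c-\rho_{j_0}+\sum_{i\le j_0}W_i$. Let $s_j=K'\Lambda^j$, where $K'\ge K$ is a power of $\Lambda$ so large that:

- $s_{j_0}\ge s_0(B)$ and $s_{j_0}\ge1+(B+2)/\eta$;
- the coefficients of $Q_{j_0}$ in degree $K\Lambda^{j_0}$ are at most $2s_{j_0}\rho_{j_0}$.

*Induction hypothesis.* The sets $A_1,\dots,A_{s_j}$ have been chosen, $\alpha_{s_j+1}\le B\rho_j$, and
$$f-\sum_{t\le s_j}f_t=Q_j+\rho_j+\sum_{i>j}W_i,\tag{4.1}$$
where the coefficients of $Q_j$ in degree $s_j$ lie in $[0,2s_j\rho_j]$.

This holds for $j=j_0$ if we take $A_t=\emptyset$ for $t\le s_{j_0}$. Suppose that it holds for $j$. Integration of (4.1) gives $\alpha_{s_j+1}\ge\int Q_j+\rho_j$, so Lemma 3 applies to $Q_j$, $\rho_j$ and $s_j$. With the polynomial $Z$ that it provides, take $A_t=\emptyset$ for $4s_j<t\le s_{j+1}$, and put
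$$Q_{j+1}=Z+(\rho_j-\rho_{j+1})+W_{j+1}.$$
Then (4.1) holds for $j+1$. Since $s_{j+1}\ge8s_j$ and $\rho_j-\rho_{j+1}\ge\rho_j/2$, the coefficients of $Q_{j+1}$ in degree $s_{j+1}$ are nonnegative. They are at most
$$(B+2)\rho_j+(s_{j+1}+1)\rho_{j+1}\le2s_{j+1}\rho_{j+1}.$$
Finally,
$$\alpha_{s_{j+1}+1}=\int Z+\rho_j+\sum_{i>j}w_i\le3\rho_j\le B\rho_{j+1},$$
which completes the induction.

The right side of (4.1) is nonnegative and its integral tends to $0$. Hence $\sum f_t=f$ a.e., and the table is in $\mathscr C_1(f)$. The bound $P[T>s_{j+1}]\le3\rho_j$ gives the conclusion. ∎

PROOF OF LEMMA 3. Write $\alpha=\alpha_{s+1}$. At every step below, the total integral of the $f_t$ chosen since time $s$ will be at most $\int Q$. By (2.2), this ensures $\rho\le\alpha_t\le\alpha\le B\rho$ throughout.

For $s<t\le3s$ we use Letac's subtraction. Expand the remainder $Q-\sum_{s<u<t}f_u$ in degree $t-1$, and let $A_t$ be the set of indices whose coefficient is at least $\alpha_t$. The next remainder still has nonnegative coefficients. If $M$ bounds the coefficients before the step, then $\max(M-\rho,\alpha)$ bounds them afterwards. After these $2s$ steps, the remainder $Q^*$ therefore has its coefficients in degree $3s$ in $[0,B\rho]$.

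Suppose $s\ge B$. At each of the times $3s<t\le3s+B$ we round one copy of $Q^*/B$; the remaining $A_t$ are empty. With $n=t-1$, write
$$Q^*/B=\alpha_t\sum_ka_kb_{n,k},\qquad0\le\alpha_ta_k\le\rho,$$
so that $0\le a_k\le1$. Let $\Gamma$ be the set of $k$ with $\min(k,n-k)\ge n/(4B)$. Go through $\Gamma$ in increasing order, and put $k$ in $A_t$ each time the integer part of the running sum of the $a_k$ increases.

The errors $\omega_k=a_k-\mathbf 1_{A_t}(k)$, $k\in\Gamma$, have partial sums in $[0,1)$, and
$$Q^*/B-f_t=\alpha_t\sum_{k\in\Gamma}\omega_kb_{n,k}+\alpha_t\sum_{k\notin\Gamma}a_kb_{n,k}.\tag{4.2}$$
The integral of (4.2) is nonnegative, as promised at the start. At most $n/(2B)+2$ indices lie outside $\Gamma$, so this integral is at most $\rho\,[1/(2B)+(B+2)/s]$. Summing over the $B$ values of $t$, we get $\int Z\le\rho$ for large $s$.

Now expand (4.2) in degree $8s\ge2n$. The second sum has its coefficients in $[0,\rho]$. A coefficient of the first sum has the form $\alpha_t\sum_{k\in\Gamma}\omega_kh(k)$, with $h$ as in (3.1). The sets $\{k\in\Gamma;\,h(k)>y\}$ are intervals, and the sum of the $\omega_k$ over an interval has absolute value at most $1$. Integrating in $y$ and using Lemma 1(i), we obtain
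$$\Big|\alpha_t\sum_{k\in\Gamma}\omega_kh(k)\Big|\le B\rho\,\max_\Gamma h\le B\rho\,C_0\,(4B/s)^{1/2}.$$
For large $s$ this is at most $\rho/(2B)$. Summation over $t$ ends the proof. ∎

**5. The criterion.** We now combine the three theorems.

THEOREM 4. *Let $f$ be a probability density on $[0,1]$, bounded away from $0$. Suppose that $\gamma>1$, or that $\frac12<\gamma\le1$ and $f$ is Hölder of order greater than $2-2\gamma$. The following are equivalent:*

(i) *some rule in $\mathscr C(f)$ has $E(T^\gamma)<\infty$;*

(ii) *some table in $\mathscr C_1(f)$ has $E(T^\gamma)<\infty$;*

(iii) $\sum_n n^{2\gamma-1}e_n(f)<\infty$.

*They remain equivalent if $E(T^\gamma)<\infty$ is replaced by $P[T>t]=O(t^{-\gamma})$, and* (iii) *by $e_n(f)=O(n^{-2\gamma})$.*

PROOF. Clearly (ii) implies (i). Theorems 2 and 3 show that (iii) implies (ii), with $q=1$ for moments and $q=\infty$ for tails.

To go from (i) to (iii), use Theorem 1(i) with $r>\gamma$. For moments,
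$$\sum_nn^{2\gamma-1}\min(1,T/n^2)^r\le C\,T^\gamma .$$
For tails,
$$E[\min(1,T/n^2)^r]=\int_0^1ru^{r-1}P[T>n^2u]\,du\le Cn^{-2\gamma}.$$
This last implication uses no regularity of $f$. ∎

REMARK 5.1. Let $f$ be proportional to $1+|x-\frac12|^s$, where $s\ge1$ is not an even integer. Then $e_n(f)$ is of exact order $n^{-s-1}$ [12]. So a table attains $P[T>t]=O(t^{-(s+1)/2})$, and no comparison rule has a finite moment of order $(s+1)/2$. For $s=1$ every comparison rule has $E(T)=\infty$, whereas Letac's rule, which knows $m$, has $E(T)=6/5$.

On the other hand, by Jackson's theorem, every strictly positive $f$ with a Hölder second derivative has a table of finite mean.

REMARK 5.2. The Hölder assumption cannot simply be dropped when $\gamma=1$. Let
$$g(x)=\sum_{j\ge1}j^{-2}(1-x)^{2^j},$$
a continuous function with values in $[0,2]$. Choose $j$ with probability proportional to $j^{-2}/(2^j+1)$, and select the least of $2^j+1$ observations. This rule has finite mean and produces the density proportional to $g$. Hence $\sum ne_n(g)<\infty$.

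The density $f$ proportional to $3-g$ is therefore continuous, bounded away from $0$, and satisfies (iii) with $\gamma=1$. But
$$\int\frac{g(0)-g(x)}{x}\,dx=\sum_{j\ge1}j^{-2}\sum_{k=1}^{2^j}\frac1k=\infty ,$$
so Theorem 1(ii) forbids a finite mean for $f$.

REMARK 5.3. For $\gamma=1$, (i) and (ii) are nevertheless equivalent for every $f$ bounded away from $0$. Indeed, if $E(T)<\infty$, the series (2.1) converges uniformly, so one of its partial sums is at least $2c$ for some $c>0$. Subtract $c$ from this partial sum, and group the other terms according to $8^{j-1}\le n<8^j$. This gives (3.3) with $\gamma=q=1$, and Theorem 3 applies.

REMARK 5.4. We have no criterion for $\gamma\le\frac12$, nor for densities with zeros, although Theorem 1 applies to both. Theorem 4 provides, for each $\gamma$, a table with $E(T^\gamma)<\infty$ for Von Neumann's density $e^{-x}/(1-e^{-1})$. We do not know whether a table for this density can have exponential tails.

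## REFERENCES

[1] DERRIENNIC, M. M. (1981). Sur l'approximation de fonctions intégrables sur [0, 1] par des polynômes de Bernstein modifiés. *J. Approx. Theory* **31** 325–343.

[2] DITZIAN, Z. and TOTIK, V. (1987). *Moduli of Smoothness.* Springer, New York.

[3] FLAJOLET, P., PELLETIER, M. and SORIA, M. (2011). On Buffon machines and numbers. *Proc. 22nd ACM–SIAM Symp. Discrete Algorithms* 172–183.

[4] GÜNTÜRK, C. S. and LI, W. (2022). Approximation with one-bit polynomials in Bernstein form. arXiv:2112.09183.

[5] HILLE, E., SZEGŐ, G. and TAMARKIN, J. D. (1937). On some generalizations of a theorem of A. Markoff. *Duke Math. J.* **3** 729–739.

[6] HOLTZ, O., NAZAROV, F. and PERES, Y. (2011). New coins from old, smoothly. *Constr. Approx.* **33** 331–363.

[7] KEANE, M. S. and O'BRIEN, G. L. (1994). A Bernoulli factory. *ACM Trans. Model. Comput. Simul.* **4** 213–219.

[8] KNUTH, D. E. and YAO, A. C. (1976). The complexity of nonuniform random number generation. In *Algorithms and Complexity* (J. F. Traub, ed.) 357–428. Academic Press, New York.

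[9] LETAC, G. (1975). On building random variables of a given distribution. *Ann. Probability* **3** 298–306.

[10] MICCHELLI, C. A. (1973). The saturation class and iterates of the Bernstein polynomials. *J. Approx. Theory* **8** 1–18.

[11] NACU, Ş. and PERES, Y. (2005). Fast simulation of new coins from old. *Ann. Appl. Probab.* **15** 93–115.

[12] NIKOL'SKII, S. M. (1947). On the best approximation in the mean of the function $|a-x|^s$ by polynomials (in Russian). *Izv. Akad. Nauk SSSR Ser. Mat.* **11** 139–180.

[13] TAYLOR, J. (2026). Dice enterprises and polynomial approximation: uniform query tails. arXiv:2610.38964.

[14] VON NEUMANN, J. (1951). Various techniques used in connection with random digits. *Nat. Bur. Standards Appl. Math. Ser.* **12** 36–38.
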